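# Entanglement of the data generated by Boltzmann machines

Claude

*Autonomous unpublished manuscript*

**Abstract.** The entanglement of a dataset with distribution $P$ is that of the wavefunction $\sqrt P$. It has been proposed as a measure of the number of hidden units needed to model the data. However, the tensor network form of a Boltzmann machine controls the rank of $P$, and the rank of $\sqrt P$ can be much larger. We bound the entanglement of $\sqrt P$ with no assumption on the size of the weights or the number of visible units. If $k$ units separate the two sides of a restricted Boltzmann machine, the expected bound $k\ln 2$ fails already at $k=1$, but the entropy never exceeds $1.21\,k$. In a machine of any depth where one side has $m$ neighbors, the entropy is $O(m\ln m)$, and this order is optimal for every Rényi index $0<\alpha<1$. At the same indices, a deep machine with only $k$ separating units can reach an entropy of order $2^k$, whereas a restricted machine stays linear in $k$. As a by-product, every hidden Markov model with a fixed number of states is approximated by a Born machine of polylogarithmic bond dimension.

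## I. Introduction

Boltzmann machines and tensor networks both assemble a function of many variables from small pieces. In both, the wiring limits the correlations that can be expressed, so ideas from quantum entanglement can be used to count the resources of a learning machine.

A Boltzmann machine (BM) has binary visible units $v$, binary hidden units $h$, and a real quadratic energy $E(v,h)$. It generates the distribution $P(v)\propto\sum_h e^{-E(v,h)}$. A restricted Boltzmann machine (RBM) has only visible-hidden couplings, so that

$$P(v)\propto\prod_i e^{a_iv_i}\prod_j\Big(1+e^{b_j+\sum_i v_iW_{ij}}\Big).\tag{1}$$

Divide the visible units into groups $X$ and $Y$, with configurations $x$ and $y$. A *separator* $Z$ is a set of units that meets every path of couplings from $X$ to $Y$, endpoints included. Chen *et al.* [1] showed that the matrix $P(x,y)$ has rank at most $2^k$, where $k=|Z|$. When the function (1) itself is used as a wavefunction, its entanglement entropy is therefore at most $k\ln2$; see also [2,3].

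Reference [1] also defined the entanglement of a dataset through the amplitude

$$\psi(x,y)=\sqrt{P(x,y)},\tag{2}$$

and proposed to estimate from it the number of hidden units that the data require. The bound and the proposal concern different matrices. They agree when $P$ is uniform on its support, as in the Bars and Stripes example of [1]. In general the square root destroys the rank bound. How entangled can the data of a given machine be? Does the answer depend only on the separator, as the rank bound does?

Several works come close to these questions. The amplitude (2) of an RBM is used in quantum state tomography [4], and its entropy is the reflected entropy of a classical state [5,6]. Cheng *et al.* [3] bounded the mutual information of $P$ by $k\ln 2$. Paul [7] proved an $O(k\ln n_v)$ entropy bound for feed-forward wavefunctions with $k$ nonlinearities and $n_v$ inputs, assuming analyticity and bounded weights. Wang *et al.* [8] determined the entangling power of polynomial decoders. Glasser *et al.* [9] showed that converting a hidden Markov model exactly into a Born machine can require an unbounded bond dimension. None of these results bounds the entropy of (2) by the architecture alone.

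In this paper we derive such bounds. Let $\lambda_1\ge\lambda_2\ge\cdots$ be the squared singular values of $\psi$, and let $\|\cdot\|_p$ denote the Schatten norms. The Rényi entropy is

$$S_\alpha=\frac{\ln\sum_j\lambda_j^\alpha}{1-\alpha}=\frac{2\alpha}{1-\alpha}\ln\frac{\|\psi\|_{2\alpha}}{\|\psi\|_2}.\tag{3}$$

It is nonincreasing in $\alpha$, and $S=S_1$ is the von Neumann entropy. Indices $\alpha<1$ control approximation by matrix product states (MPS) [10]. We also use the number $m$ of *neighbors* of $X$, meaning units outside $X$ that are coupled to it. In a layered deep machine, $m$ is at most the width of the first hidden layer.

| Machine | $0<\alpha<1$ | von Neumann | $\alpha>1$ |
|---|---|---|---|
| RBM, separator of size $k$ | $\Theta(k)$ | $\Theta(k)$, at most $1.21k$ | $\Theta(k)$ |
| Any BM, $X$ has $m$ neighbors | $\Theta(m\ln m)$ | $\Omega(m)$, $O(m\ln m)$ | $\Theta(m)$ |
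| Any BM, separator of size $k$ | $\Omega(2^k)$, $O(k2^k)$ | $\Omega(k)$, $O(k2^k)$ | $\Theta(k)$ |

*Table I. The largest entropy of $\sqrt P$ over all weights and system sizes. Constants depend only on $\alpha$. The linear lower bounds come from independent, perfectly correlated pairs of bits.*

Section II treats the RBM, and Sec. III treats machines of arbitrary depth. Section IV constructs the machines behind the superlinear lower bounds. Section V draws consequences for generative modeling, and Sec. VI states what remains open. Appendix A extends the RBM bound to small Rényi indices.

## II. Entanglement of restricted Boltzmann machines

### A. A single hidden unit

We begin with an example showing that the coefficient $\ln2$ cannot be kept. An RBM with one hidden unit represents any mixture of two strictly positive product distributions. Let $X$ and $Y$ contain two bits each, and take an equal mixture of two components. In the first, $x$ and $y$ independently equal $10$ with probability $1-\eta$ and $00$ otherwise. The second has $01$ in place of $10$. In the basis $(10,00,01)$,

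$$\psi=\frac1{\sqrt2}\begin{pmatrix}1-\eta&\zeta&0\\ \zeta&\sqrt2\,\eta&\zeta\\ 0&\zeta&1-\eta\end{pmatrix},\qquad \zeta=\sqrt{\eta(1-\eta)}.\tag{4}$$

The vector $(1,0,-1)$ has eigenvalue $(1-\eta)/\sqrt2$. The remaining block has determinant $-\kappa\eta(1-\eta)/2$, where

$$\kappa=2-\sqrt2 .$$

Since the $\lambda_j$ sum to one, $\lambda_{1,2}=\frac12\pm\eta+O(\eta^2)$ and $\lambda_3=\kappa^2\eta^2/2+O(\eta^3)$. Hence

$$S=\ln2+\kappa^2\eta^2\ln(1/\eta)+O(\eta^2),\tag{5}$$

which exceeds $\ln 2$ for small $\eta$. By continuity the same holds for an RBM with finite weights. Independent copies then violate $S\le k\ln2$ by an amount proportional to $k$. The mechanism is related to the observation of Jozsa and Schlienz [11] that increasing the overlaps in an ensemble can increase its entropy.

### B. A linear bound for every RBM

Let the separator contain $k_v$ visible and $k_h$ hidden units. Write $\psi=\sum_z\psi_z$, where $z$ runs over the $2^{k_v}$ values of the visible units in $Z$. The pieces have disjoint supports, so $\sum_z\|\psi_z\|_2^2=1$.

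Fix $z$. A hidden unit outside $Z$ then contributes a factor that depends only on $x$ or only on $y$. A hidden unit in $Z$ contributes $1+e^{A(x)+B(y)}=e^{B(y)}(e^{A(x)}+e^{-B(y)})$. Each $\psi_z$ therefore has the form

$$M(x,y)=f(x)g(y)\prod_{j=1}^{k_h}\sqrt{s_j(x)+t_j(y)},\tag{6}$$

with $f,g\ge0$ and $s_j,t_j>0$.

We use the classical representation [12]

$$\sqrt s=c\int_0^\infty(1-e^{-us})\,u^{-3/2}du,\qquad c=\frac1{2\sqrt\pi}.\tag{7}$$

It gives $\sqrt{s+t}=\sqrt s+\sqrt t-G(s,t)$, where

$$G(s,t)=c\int_0^\infty(1-e^{-us})(1-e^{-ut})\,u^{-3/2}du.\tag{8}$$

Thus $G(s,t)=\langle\phi_s,\phi_t\rangle$ is an inner product, with $\|\phi_s\|^2=G(s,s)=\kappa\sqrt s$.

Expanding the product (6) gives $M=\sum_I(-1)^{|I_3|}M_I$. Here $I=(I_1,I_2,I_3)$ runs over the partitions of the $k_h$ units into three labeled sets, and

$$M_I=fg\prod_{j\in I_1}\sqrt{s_j}\prod_{j\in I_2}\sqrt{t_j}\prod_{j\in I_3}G(s_j,t_j).\tag{9}$$

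Taking tensor products of the vectors $\phi$ puts $M_I$ in the form $\langle\Phi(x),\Phi'(y)\rangle$. The squared trace norm of such a matrix is at most $\sum_{x,y}\|\Phi(x)\|^2\|\Phi'(y)\|^2$. Therefore

$$\|M_I\|_1^2\le\sum_{x,y}f^2g^2\prod_{j\in I_1}s_j\prod_{j\in I_2}t_j\prod_{j\in I_3}\kappa^2\sqrt{s_jt_j}.\tag{10}$$

Apply the Cauchy–Schwarz inequality with weights $\kappa^{|I_3|}$, followed by $\sqrt{st}\le(s+t)/2$:

$$\begin{aligned}\|M\|_1^2&\le\Big(\sum_I\kappa^{|I_3|}\Big)\sum_I\kappa^{-|I_3|}\|M_I\|_1^2\\&\le(2+\kappa)^{k_h}\sum_{x,y}f^2g^2\prod_j\big(s_j+t_j+\kappa\sqrt{s_jt_j}\big)\\&\le\Big[\tfrac12(2+\kappa)^2\Big]^{k_h}\|M\|_2^2 .\end{aligned}\tag{11}$$

The bracket equals $9-4\sqrt2\approx3.34$. Summing over $z$ with $\sum_z\|\psi_z\|_2\le2^{k_v/2}$, we find that **every RBM obeys**

$$S\le S_{1/2}\le k_v\ln2+k_h\ln(9-4\sqrt2)\le1.21\,k.\tag{12}$$

In particular, the entropy across any cut is at most $1.21$ times the total number of hidden units. Appendix A proves $S_\alpha\le C_\alpha k$ for every $\alpha>0$.

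### C. Complex weights

An RBM can also model data through the Born rule $P\propto|\Psi|^2$, where $\Psi$ is the right side of (1) with complex parameters. The entanglement of the data is then that of the entrywise modulus $|\Psi|$, which again has no rank bound.

We use the triangular truncation theorem [13]. It states that there is an absolute constant $K\ge1$ such that multiplying the entries of any matrix by $\operatorname{sgn}(\sigma_x-\tau_y)$, for arbitrary reals $\sigma_x,\tau_y$, increases its norm $\|\cdot\|_{4/3}$ by a factor of at most $K$.

As before, each piece has the form $\Psi_z=fg\prod_j(s_j-t_j)$, now with complex functions. Its rank is at most $2^{k_h}$, so $\|\Psi_z\|_{4/3}\le2^{k_h/4}\|\Psi_z\|_2$. Removing the phases of $f$ and $g$ changes no singular value. To remove the phase of $\xi=s_j(x)-t_j(y)$, we multiply by

$$\frac{\bar\xi}{|\xi|}=\frac14\int_0^{2\pi}e^{-i\theta}\operatorname{sgn}\operatorname{Re}(e^{-i\theta}\xi)\,d\theta .\tag{13}$$

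Entries with $\xi=0$ vanish in any case. Each such multiplication costs a factor of at most $\pi K/2$, so

$$\big\||\Psi|\big\|_{4/3}\le2^{k_v/2}\big(2^{1/4}\pi K/2\big)^{k_h}\|\Psi\|_2 .$$

By (3), the data obey a linear bound in this case as well:

$$S\le S_{2/3}\le k\,[\ln2+4\ln(\pi K/2)].\tag{14}$$

## III. Entanglement of Boltzmann machines of arbitrary depth

We now allow any real couplings, so the product form (6) is lost. Let $z\in\{0,1\}^m$, with $m\ge1$, denote the values of the neighbors of $X$. The configuration $x$ interacts with the rest of the machine only through a term linear in $z$. Hence

$$P(y|x)=\sum_{z\in H}\pi_x(z)\,Q_z(y).\tag{15}$$

Here $H\subseteq\{0,1\}^m$, the $Q_z$ are probability distributions, and the $\pi_x$ are positive probability distributions on $H$. Moreover, *every difference $\ln\pi_x-\ln\pi_{x'}$ is an affine function of $z$.* For a BM we take $H=\{0,1\}^m$ and $\pi_x(z)=P(z|x)$. The proof below uses only these properties.

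We show that, **for every $0<\epsilon\le1$,**

$$\sum_{j>D}\lambda_j\le\epsilon^2\quad\text{for}\quad D=\big[320(m+1)^3\Lambda^2\big]^{m+1},\qquad\Lambda=1+\frac{\ln(1/\epsilon)}{m+1}.\tag{16}$$

The main difficulty is that the weights are unbounded, so the distributions $\pi_x$ cannot be covered by a grid in parameter space. Covers of unbounded exponential families were studied under other assumptions in [14]. Here we use the fact that $z$ is a lattice point.

### A. Grouping the configurations into cells

Put $L=\ln(2^{m+2}/\epsilon^2)$ and

$$R_x=\{z\in H:\pi_x(z)\ge e^{-L}\}.$$

This set is nonempty, and its complement has $\pi_x$-probability at most $\epsilon^2/4$. Let $d$ be the dimension of its affine hull. Choose a set $\Delta_x$ of $d+1$ points of $R_x$ that span a simplex of maximal volume. Every $z\in R_x$ is then an affine combination

$$z=\sum_{p\in\Delta_x}\beta_p\,p,\qquad|\beta_p|\le1,\tag{17}$$

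because replacing $p$ by $z$ multiplies the volume by $|\beta_p|$. This is the usual construction of an Auerbach basis.

We label $x$ by the dimension $d$ and the integer vector $\sum_{p\in\Delta_x}p$. There are at most $(m+2)^{m+1}$ labels.

Suppose that $x$ and $x'$ have the same label, and let $\ell=\ln\pi_x-\ln\pi_{x'}$. Then $\ell\ge-L$ on $R_x$ and $\ell\le L$ on $R_{x'}$. The two simplices have the same centroid and $\ell$ is affine. The average of $\ell$ over $\Delta_x$ therefore equals its average over $\Delta_{x'}$, which is at most $L$. For $z\in R_x$, Eq. (17) now gives

$$0\le\ell(z)+L=\sum_{p\in\Delta_x}\beta_p[\ell(p)+L]\le\sum_{p\in\Delta_x}[\ell(p)+L]\le2(m+1)L.\tag{18}$$

Thus $|\ell|\le(2m+1)L$ on $R_x$.

Let $R$ be the union of the sets $R_x$ with a given label, and let $x,x'$ have that label. Each $z\in R$ lies in some $R_{x''}$. Comparing both $x$ and $x'$ with $x''$, we obtain

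$$\max_{z\in R}|\ln\pi_x(z)-\ln\pi_{x'}(z)|\le(4m+2)L.\tag{19}$$

The functions $\ln\pi_x|_R$ lie in an affine space of dimension at most $m+1$. Choose a maximal $\frac12$-separated subset of them in the maximum norm. By comparing volumes, it has at most $[1+(16m+8)L]^{m+1}$ elements.

We have divided the configurations with this label into at most that many cells. Each cell has a center $x_0$ such that $\ell_x=\ln\pi_x-\ln\pi_{x_0}$ satisfies $|\ell_x|\le\frac12$ on $R$ for every $x$ in the cell.

### B. Expansion within a cell

We next approximate the square root by a polynomial, as is done for bounded weights in [7]. Define

$$F_x(\tau,y)=\sum_{z\in R}\pi_{x_0}(z)\,e^{\tau\ell_x(z)}Q_z(y).\tag{20}$$

At $\tau=1$ this is the sum (15) with terms of total probability at most $\epsilon^2/4$ omitted. Since $(\sqrt{a+b}-\sqrt a)^2\le b$, the vectors $\sqrt{P(\cdot|x)}$ and $\sqrt{F_x(1,\cdot)}$ are within Euclidean distance $\epsilon/2$.

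The function $F_0(y)=F_x(0,y)$ depends only on the cell, and $\sum_yF_0(y)\le1$. If $F_0(y)=0$, then $F_x(\tau,y)$ vanishes identically. Otherwise, take complex $\tau$ with $|\tau|\le2$. Then $|\tau\ell_x|\le1<\pi/2$, so $\operatorname{Re}F_x>0$ and $|F_x|\le eF_0$. Hence $\sqrt{F_x}$ is analytic on this disk, and its $j$th Taylor coefficient in $\tau$ is at most $2^{-j}\sqrt{eF_0(y)}$ in modulus. Truncating after the order

$$J=\lceil\log_2(2\sqrt e/\epsilon)\rceil$$

produces a further Euclidean error of at most $\epsilon/2$ at $\tau=1$.

The $j$th coefficient is a homogeneous polynomial of degree $j$ in the at most $m+1$ coordinates of $\ell_x$. The coefficients of that polynomial depend only on $y$ and the cell. All truncated vectors of one cell therefore lie in a space of dimension at most $\binom{J+m+1}{m+1}$.

Adding over labels and cells, every vector $\sqrt{P(\cdot|x)}$ lies within $\epsilon$ of a single space of dimension at most

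$$\Big[(m+2)\,\big(1+(16m+8)L\big)\,\frac{e(J+m+1)}{m+1}\Big]^{m+1}.\tag{21}$$

The three factors are at most $1.5(m+1)$, $32(m+1)^2\Lambda$ and $2.4e\Lambda$, respectively. The rows of $\psi$ are these vectors multiplied by $\sqrt{P(x)}$. Thus $\psi$ is within $\epsilon$ in $\|\cdot\|_2$ of a matrix of rank at most $D$, which proves (16).

### C. Entropy bounds

Let $0<\alpha<1$. For $i\ge0$, put $\epsilon_i=e^{-i(m+1)}$, and let $D_i$ be the corresponding value of $D$ in (16). Split the spectrum at $D_1,D_2,\dots$ and apply Hölder's inequality to each block:

$$\sum_j\lambda_j^\alpha\le\sum_{i\ge0}D_{i+1}^{1-\alpha}\epsilon_i^{2\alpha}\le\big[320(m+1)^3\big]^{(1-\alpha)(m+1)}\Big[\sum_{i\ge0}(i+2)^2e^{-2\alpha i}\Big]^{m+1}.$$

Consequently, **every BM, whatever its depth and weights, obeys**

$$S\le S_\alpha\le3(m+1)\ln(m+1)+C_\alpha(m+1),\tag{22}$$

where $C_\alpha$ depends only on $\alpha$.

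The same result covers every mixture $P(x,y)=\sum_{z=1}^rP(z)P(x|z)P(y|z)$. We identify its $r$ states with the unit vectors of $\{0,1\}^r$, on which every function is affine. Then (16) and (22) hold with $m=r$, and vanishing probabilities are handled by continuity. A separator of size $k$ yields such a mixture with $r=2^k$, so $S_\alpha=O(k2^k)$.

Indices above one are much simpler. The entrywise inequality $P(x,y)\ge P(z)P(x|z)P(y|z)$ shows that $\psi$ has overlap at least $\sqrt{P(z)}$ with a normalized product state. Hence $\lambda_1\ge2^{-k}$, and

$$S_\alpha\le\frac{\alpha}{\alpha-1}\,k\ln2\qquad(\alpha>1).\tag{23}$$

The neighbors of $X$ form a separator, so this also holds with $m$ in place of $k$.

## IV. Examples: machines with superlinear entanglement

### A. A solvable family of distributions

Let $\mathcal F$ be a family of $w$-element subsets of the units of $Y$. Suppose that the configurations of $X$ with nonzero probability are in one-to-one correspondence with the sets $A\in\mathcal F$, and that

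$$P(A,y)\propto\sum_{i\in A}y_i.\tag{24}$$

We apply a Hadamard transform to $Y$, as in the pattern matrix method [15]. The columns are now indexed by subsets $B$ of $Y$, and the entry $(A,B)$ vanishes unless $B\subseteq A$. The columns $B\in\mathcal F$ therefore form a multiple of the identity matrix. The modulus of its diagonal entries is $\gamma/\sqrt{|\mathcal F|}$, where by (7)

$$\gamma=\sqrt{\frac2w}\,2^{-w}\Big|\sum_{j=0}^w(-1)^j\binom wj\sqrt j\Big|=\sqrt{\frac2w}\,2^{-w}c\int_0^\infty(1-e^{-u})^wu^{-3/2}du.$$

For $u\ge w$ we have $(1-e^{-u})^w\ge\frac12$. This gives $\gamma^2\ge4^{-w}/(2\pi w^2)\ge e^{-4w}$. Deleting columns cannot increase singular values, so

$$\lambda_j\ge\frac{e^{-4w}}{|\mathcal F|}\quad(j\le|\mathcal F|),\qquad S_\alpha\ge\ln|\mathcal F|-\frac{4\alpha w}{1-\alpha}\quad(0<\alpha<1).\tag{25}$$

Below we realize (24) as a limit $\beta\to\infty$ of machines of fixed size. The spectrum is continuous in $P$, so a large finite $\beta$ lowers $S_\alpha$ by at most one.

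### B. A machine with $m$ neighbors and entropy of order $m\ln m$

Let $X$ be an $m\times m$ array $x_{ij}$, whose neighbors are hidden units $z_1,\dots,z_m$. Introduce hidden units $h_{js}$ and visible units $y_{js}$ for $1\le j\le m$ and $1\le s\le m(m+1)/2$. With $|z|=\sum_iz_i$, take the energy $\beta(E_1+E_2)$, where

$$\begin{aligned}E_1={}&2m^2\Big[\sum_i\Big(\sum_jx_{ij}-1\Big)^2+\sum_j\Big(\sum_ix_{ij}-1\Big)^2\Big]+\sum_{i,j}j\,x_{ij}z_i-\frac{|z|(|z|+1)}2,\\E_2={}&\Big(\sum_{j,s}h_{js}-1\Big)^2+\Big(\sum_{j,s}j\,h_{js}-|z|\Big)^2+\Big(\sum_{j,s}s\,h_{js}-\sum_ii\,z_i\Big)^2\\&+\sum_{j,s}h_{js}(1-y_{js}).\end{aligned}\tag{26}$$

Both terms are quadratic and nonnegative. The first vanishes exactly when $x$ is a permutation matrix, with $x_{\sigma(j)j}=1$, and $z$ is the indicator of $\{\sigma(1),\dots,\sigma(|z|)\}$. The second vanishes exactly when a single $h_{js}$ is active, with $j=|z|$, $s=\sum_i iz_i$ and $y_{js}=1$.

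Counting ground states gives (24) with

$$A_\sigma=\{(j,\ \sigma(1)+\dots+\sigma(j)):1\le j\le m\}.$$

The partial sums determine $\sigma$, so $|\mathcal F|=m!$ and $w=m$. This machine of $O(m^3)$ units has

$$S_\alpha\ge\ln m!-\frac{4\alpha m}{1-\alpha}-1.\tag{27}$$

The order $m\ln m$ in (22) is therefore optimal for every $0<\alpha<1$.

### C. A deep machine with $k$ separating units and entropy of order $2^k$

Let $w$ and $q$ be powers of two, with $wq=2^k$. The group $X$ encodes $w$ symbols $x_j\in\{1,\dots,q\}$ in binary, and $Y$ consists of $wq$ bits $y_{ji}$. The second hidden layer has $k$ units, whose state $z$ encodes a pair $(j,i)$.

The first hidden layer has two units for each pair $(j,i)$. One detects the pattern "$z=(j,i)$ and $x_j=i$". The other detects "$z=(j,i)$ and $y_{ji}=1$". Each unit receives the input $\beta(1-2\delta)$, where $\delta$ is the Hamming distance from its pattern. This input is affine in the units it reads. The second layer is a separator.

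Summing out a detector gives the factor $1+e^{\beta(1-2\delta)}$. It is asymptotic to $e^\beta$ when the pattern is matched, and tends to one otherwise. For a given $z$, at most one detector of each kind is matched. The leading terms have both matched, so

$$P(x,y)\propto\sum_{j=1}^wy_{j,x_j}\qquad(\beta\to\infty).\tag{28}$$

This is (24) with $|\mathcal F|=q^w$. Fix $q$ with $\ln q\ge2+4\alpha/(1-\alpha)$, and note that $n_v=w\log_2q+wq\le2^{k+1}$. Equation (25) then yields

$$S_\alpha\ge2w-1\ge\frac{2^k}q\ge\frac{n_v}{2q}.\tag{29}$$

Thus **a machine with two hidden layers has a volume law for $S_\alpha$, although at most $\log_2n_v$ units separate its two sides.**

## V. Implications for generative modeling

### A. Counting hidden units from the data

Equation (12) justifies the proposal of [1] for the RBM, with a modified constant. It also applies to approximate fits, because

$$\sum_{j>D}\lambda_j\le\sqrt{\lambda_D}\,\|\psi\|_1\le\frac{\|\psi\|_1^2}D\le\frac{(9-4\sqrt2)^k}D.\tag{30}$$

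Suppose that $\sqrt{P_{\rm data}}$ is at distance at least $\eta$ from every matrix of rank at most $D$. Suppose also that an RBM achieves $\|\sqrt P-\sqrt{P_{\rm data}}\|_2\le\delta<\eta$. By the triangle inequality, every separator of this RBM satisfies

$$k\ge\frac{\ln[D(\eta-\delta)^2]}{\ln(9-4\sqrt2)}.\tag{31}$$

Equation (16) constrains the first hidden layer of a deep machine in the same way. No number of further layers can make up for a first layer that is too narrow.

### B. Hidden Markov models as Born machines

The output of a hidden Markov model with $r$ states is a mixture of $r$ products across every cut of the chain. A chain of $n_v$ sites admits an MPS of bond dimension $D$ whose squared error is at most $2\sum_{\rm cuts}\sum_{j>D}\lambda_j$ [10]. Apply (16) at each cut with accuracy $\epsilon/\sqrt{2n_v}$. The resulting MPS is within $\epsilon$ of $\sqrt P$, so its Born distribution is within $\epsilon$ of $P$ in total variation. For fixed $r$, its bond dimension is

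$$D=O\big(\ln^{2r+2}(n_v/\epsilon)\big).\tag{32}$$

No assumption of mixing or translation invariance is needed. For approximate representations, the cost of the conversion studied in [9] is thus only polylogarithmic.

### C. An entanglement advantage of depth at equal separator size

In Ref. [1], a deep machine gains entanglement because it can have a larger separator for the same number of connections. Equations (12) and (29) reveal a second advantage, which persists when the separators are equal.

This advantage is visible in the bond dimension. In Sec. IV C, let $k$ be a power of two and choose $w=k$, $q=2^k/k$. The distribution (28) is a mixture of $2^k\le n_v$ product distributions, so $P$ is an exact MPS of bond dimension at most $n_v$. By (25), approximating $\sqrt P$ with squared error below $e^{-4k}/2$ requires

$$D>\tfrac12(2^k/k)^k=n_v^{\Omega(\ln n_v)}.\tag{33}$$

For an RBM with a separator of the same size, (30) reaches this inverse polynomial accuracy across the cut with rank polynomial in $n_v$.

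## VI. Discussions and Outlooks

The architecture of a Boltzmann machine does limit the entanglement of its data, although the rank of $P$ does not give the limit. For an RBM the entropy is linear in the separator at every positive Rényi index. For deep machines it is linear above $\alpha=1$. Below $\alpha=1$ its largest value is of order $m\ln m$ in the number of neighbors and is exponential in the separator.

We have not determined the order of the von Neumann entropy of deep machines, which lies exactly at this transition. The lower bounds of Sec. IV come from a part of the spectrum with total weight $e^{-O(w)}$, and they give nothing at $\alpha=1$. It remains open whether $S\le Ck$ holds for every BM with an absolute constant $C$. The best coefficient for the RBM is also unknown. It lies strictly above $\ln2$ and is at most $\ln(9-4\sqrt2)$.

## Appendix A: The RBM bound at small Rényi indices

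By (12) and monotonicity, it suffices to treat $0<\alpha\le\frac12$. In this range $\|\cdot\|_{2\alpha}^{2\alpha}$ is subadditive [16], so we decompose each matrix $M_I$ of (9) into terms of rank one.

Cut the integral (8) into the intervals $[2^n,2^{n+1}]$, $n\in\mathbb Z$, with midpoints $u_n=3\cdot2^{n-1}$. On each interval, expand

$$1-e^{-us}=\sum_{l\ge0}a_l(u_ns)\,(1-u/u_n)^l,$$

where $a_0(\xi)=1-e^{-\xi}$ and $a_l(\xi)=-\xi^le^{-\xi}/l!$ for $l\ge1$. This gives the absolutely convergent series $G(s,t)=\sum_{n,l}a_l(u_ns)\,b_{nl}(t)$, with

$$b_{nl}(t)=c\int_{2^n}^{2^{n+1}}(1-u/u_n)^l(1-e^{-ut})\,u^{-3/2}du.$$

We have $|a_l(\xi)|\le\min(1,\xi)$. Since $|1-u/u_n|\le\frac13$ on the interval, we also have $|b_{nl}(t)|\le3^{-l}u_n^{-1/2}\min(1,u_nt)$. Hence

$$|a_l(u_ns)\,b_{nl}(t)|^2\le9^{-l}\theta_n(s,t),\qquad\theta_n(s,t)=\frac{\min(1,u_ns)\min(1,u_nt)}{u_n}.\tag{A1}$$

Therefore $M_I$ is a sum of rank-one matrices indexed by $\mathbf n\in\mathbb Z^{I_3}$ and $\mathbf l\in\mathbb Z_{\ge0}^{I_3}$. Their squared norms are at most $9^{-|\mathbf l|_1}\omega_{\mathbf n}$, where

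$$\omega_{\mathbf n}=\sum_{x,y}f^2g^2\prod_{j\in I_1}s_j\prod_{j\in I_2}t_j\prod_{j\in I_3}\theta_{n_j}(s_j,t_j).$$

Two distant scales cannot both carry much weight. More precisely,

$$\omega_{\mathbf n}\,\omega_{\mathbf n'}\le2^{-|\mathbf n-\mathbf n'|_1}\|M\|_2^4.\tag{A2}$$

To see this, write the left side as a sum over $x,y,x',y'$, with primes marking evaluation at $x'$ or $y'$. Write $\|M\|_2^4$ as the sum of $M(x,y')^2M(x',y)^2$, and compare the sums factor by factor.

For $j\in I_1$ or $j\in I_2$, the factor $ss'$ or $tt'$ is at most $(s+t')(s'+t)$. For $j\in I_3$ we may assume $n\le n'$ by symmetry. Then

$$\theta_n(s,t)\,\theta_{n'}(s',t')\le\frac{u_nst}{u_{n'}}\le2^{-|n-n'|}(s+t')(s'+t),$$

which proves (A2).

The numbers $\omega_{\mathbf n}$ tend to zero at infinity, so they have a maximum at some $\mathbf n^*$. Since $\omega_{\mathbf n}^2\le\omega_{\mathbf n}\omega_{\mathbf n^*}$, Eq. (A2) gives $\omega_{\mathbf n}\le2^{-|\mathbf n-\mathbf n^*|_1/2}\|M\|_2^2$. Summing the geometric series in $\mathbf n$ and $\mathbf l$, and then summing over $I$, we obtain

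$$\|M\|_{2\alpha}^{2\alpha}\le(2+B_\alpha)^{k_h}\|M\|_2^{2\alpha},\qquad B_\alpha=\frac2{(1-9^{-\alpha})(1-2^{-\alpha/2})}.$$

The sum over the pieces $\psi_z$ costs a further factor of at most $2^{k_v}$. Hence

$$S_\alpha\le\frac{\ln(2+B_\alpha)}{1-\alpha}\,k.\tag{A3}$$
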